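\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Visit}{\textnormal{\textsc{Visit}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{One Induction Suffices:\\ A Short Proof of the Guarantees of UniVer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree-based speculative decoding needs a verifier that accepts many draft tokens
and leaves the target distribution unchanged. Weng, Hu and Yairi showed that
their verifier UniVer is lossless, is conditionally optimal at every node, and
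accepts at least as many tokens on average as the Greedy method. Their analysis
uses two separate inductions that cut the draft tree into smaller trees. We give
a short, self-contained proof of all three guarantees, including the general
losslessness theorem for arbitrary local allocations. It rests on one identity:
whatever has happened before the traversal enters a subtree, that subtree
produces each continuation with its target probability times the weight of the
subtree's root. Losslessness is this identity at the root of the tree, and the
comparison with Greedy follows from it in one chain of inequalities. The
comparison holds for every individual prefix, so the acceptance length of UniVer
stochastically dominates that of Greedy.
\end{abstract}

\section{Introduction}

Speculative decoding~\cite{leviathan,chen} speeds up a large language model by
letting a small model propose tokens that the large model checks in one pass.
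When the proposals form a tree, a verifier must select a path in it. The path
should be long, and the generated text must keep the law of the large model.

UniVer, due to Weng, Hu and Yairi~\cite{univer}, combines the single-step Greedy
method~\cite{greedy} with the post-order search of Traversal
Verification~\cite{traversal}. Its central theorem says that a condition on each
node separately makes the whole search lossless. Two further theorems give
conditional optimality and superiority over Greedy. The difficulty is
backtracking: whether a node is reached depends on all the subtrees searched
before it. The original analysis deals with this twice, once for losslessness
and once for acceptance length, each time by comparing runs of the algorithm on
different trees.

This suggests a question: \emph{can both results be read off from one property
of a single run?} They can. We reveal the draft tree only as the search reaches
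it, and compute the law of what each subtree produces given the past. The earlier
subtrees then contribute only a telescoping product.

The paper makes three contributions.
\begin{itemize}
\item \textbf{One identity.} A short induction (Lemma~\ref{lem:subtree}) gives the
output law of every subtree, for any locally lossless allocation. General
losslessness is the case of the root.
\item \textbf{The remaining guarantees.} Conditional optimality is a bound on one
token at a time. Inserting it into the same identity gives superiority over
Greedy, with no further decomposition of the tree.
\item \textbf{A stronger comparison.} The argument shows that UniVer accepts every
prefix at least as often as Greedy, and it identifies when the gain is strict.
\end{itemize}
The proofs invoke no earlier result. Section~\ref{sec:related} credits the ideas
they borrow.

\section{Preliminaries}

\subsection{Draft Trees and Two-Stage Verification}

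Let $\M_b$ and $\M_s$ be the target and draft models on a finite vocabulary
$\Sigma$. We write $\M_b(z\mid v)$ for the probability that the target continues
the string $v$ with the string $z$. It equals $1$ when $z$ is empty.

A draft tree $T$ has a fixed finite ordered shape, possibly unbalanced, and random
tokens that are distinct among siblings. The root $r$ is the context, and each
node is named by the string that leads to it. The list $\C(v)=(u_1,\dots,u_m)$
holds the child tokens of $v$, so its children are $vu_1,\dots,vu_m$. The number
$m$ may vary from node to node. A verifier outputs a node followed by one more
token. That node and its ancestors are \emph{accepted}, and its depth $N$ is the
\emph{acceptance length}. The two-stage verifiers of~\cite{univer} work as
follows.

\paragraph{Allocation Phase.}
The root has weight $\tilde p_r=1$. Working downward, each non-leaf node $v$
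receives a probability distribution $p_v$ on $\Sigma\cup\{\neg v\}$, where the
extra symbol $\neg v$ stands for rejecting $v$. With the dependence of $R_j$ on
$v$ suppressed, put
\begin{equation}\label{eq:weights}
R_j=1-\sum_{i\le j}p_v(u_i),\qquad
\tilde p_{vu_j}=\frac{p_v(u_j)}{R_{j-1}},\qquad
\tilde p_v^{\rm res}=\frac{R_m-p_v(\neg v)}{R_m}.
\end{equation}
In particular $R_0=1$. We set $0/0=0$ throughout.

\paragraph{Decision Phase.}
The nodes are tested in post-order with fresh randomness until a test succeeds.
At a leaf $v$ the test succeeds with probability $\tilde p_v$, and the extra token
is drawn from $\M_b(\cdot\mid v)$. At a non-leaf $v$ it succeeds with probability
$\tilde p_v^{\rm res}$, and the extra token $t\in\Sigma\setminus\C(v)$ is drawn
with probability proportional to $p_v(t)$.

\subsection{UniVer and the Greedy Method}

\paragraph{Greedy sampling.}
The tokens $u_1,\dots,u_{m-1}$ form the set $\Top_v$ of the $m-1$ likeliest tokens
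under $\M_s(\cdot\mid v)$, with order and ties fixed in advance. The last token
$u_m$ is a fresh draw from $q_v=\M_s^\neg(\cdot\mid v)$, the draft distribution
renormalized off $\Top_v$. Thus $t$ belongs to $\C(v)$ with probability
\[
\pi_v(t)=\begin{cases}1,&t\in\Top_v,\\ q_v(t),&t\notin\Top_v.\end{cases}
\]
Under this scheme a string determines its position in the shape, so $\pi_v$
depends only on the string $v$.

\paragraph{UniVer.}
UniVer is the two-stage verifier with Greedy sampling and the following
allocation. Define a distribution $P_v$ on $\Sigma\cup\{\neg v\}$ by
$P_v(t)=\tilde p_v\M_b(t\mid v)$ and $P_v(\neg v)=1-\tilde p_v$, and put
$q_v(\neg v)=0$. Let $h(x)=\min\{1,P_v(x)/q_v(x)\}$ on the support of $q_v$, and
let $Z_v=\sum_{x\in\Sigma\cup\{\neg v\}}[P_v(x)-q_v(x)]_+$. Then
\begin{equation}\label{eq:univer}
p_v(x)=h(u_m)\,\one\{x=u_m\}
+\bigl(1-h(u_m)\bigr)\frac{[P_v(x)-q_v(x)]_+}{Z_v},
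\qquad x\in\Sigma\cup\{\neg v\}.
\end{equation}
The second term vanishes at $x=u_m$, so this is Eqs.~(3)--(7) of~\cite{univer}
written in one line.

\paragraph{The Greedy method.}
This baseline~\cite{greedy} uses the same sampling and walks down from the root.
At a non-leaf $v$ it draws $t$ from~\eqref{eq:univer} computed with
$\tilde p_v=1$. It moves to $vt$ if $t\in\C(v)$, and otherwise stops with extra
token $t$. At a leaf it stops with an extra token from the target.

\section{Method}\label{sec:method}

\subsection{Overview}

We make three changes of viewpoint, none of which alters the algorithm.

\paragraph{Leaves are ordinary nodes.}
At a leaf, put $m=0$ and $p_v(t)=\tilde p_v\M_b(t\mid v)$. Both tests of the
Decision Phase now have the same description: each $t\in\Sigma\setminus\C(v)$ is
emitted with probability $p_v(t)/R_m$. For a non-leaf this holds because
$R_m-p_v(\neg v)=\sum_{t\in\Sigma\setminus\C(v)}p_v(t)$.

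\paragraph{The tree is revealed on demand.}
We look at $\C(v)$ and $p_v$ only when the search enters the subtree of $v$.

\paragraph{The output is completed.}
After the verifier stops, we extend its output indefinitely by sampling from
$\M_b$. The result is the \emph{completed output}.

\subsection{The Decision Phase as a Recursion}

By the definition of post-order, the Decision Phase is the call $\Visit(r)$, where
$\Visit(v)$ does the following.
\begin{enumerate}
\item Reveal $\C(v)=(u_1,\dots,u_m)$ and $p_v$.
\item Call $\Visit(vu_1),\dots,\Visit(vu_m)$ in this order.
\item Select each $t\in\Sigma\setminus\C(v)$ with probability $p_v(t)/R_m$, and
halt the whole run with output $vt$. With the remaining probability, return to the
caller.
\end{enumerate}
A \emph{history at $v$} is a possible record $H$ of the run up to the moment when
$\Visit(v)$ is called. It determines $v$, its position and $\tilde p_v$. Define
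the events
\[
A_v=\{v\text{ is accepted}\},\qquad
A_v(z)=A_v\cap\{\text{the completed output begins with }vz\}.
\]
The event $A_v$ occurs exactly when $\Visit(v)$ is called and does not return.

\section{Theoretical Guarantees}\label{sec:theory}

We state losslessness, conditional optimality and superiority over Greedy in that
order. The definitions, theorems and corollary carry the same numbers as
in~\cite{univer}. Appendix~\ref{sec:proofs} contains the complete proofs.

\begin{definition}[Locally Lossless Tree]\label{def:local}
A draft tree with its allocation is \textbf{locally lossless} if the following
holds at each non-leaf node $v$. Given $v$ and $\tilde p_v$, the pair
$(\C(v),p_v)$ is independent of the tree and allocation outside the subtree of
$v$, and
\begin{equation}\label{eq:local}
\E[p_v(t)\mid v,\tilde p_v]=\tilde p_v\M_b(t\mid v)\qquad\text{for all }t\in\Sigma.
\end{equation}
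\end{definition}

\begin{definition}[Lossless Verification]\label{def:lossless}
A verifier is \textbf{lossless} if, for every string $z$, its completed output
begins with $rz$ with probability $\M_b(z\mid r)$.
\end{definition}

To recover the formula in~\cite[Definition~2]{univer}, take $o=rz$ at least as long
as every possible output, and condition on the tree and the output. The
probability in Definition~\ref{def:lossless} becomes
$\sum_T\Pr[T]\sum_{o'}\Pr[\text{output}=o'\mid T]\,\M_b(o\setminus o'\mid o')$,
where $o'$ ranges over the prefixes of $o$ and $o\setminus o'$ is the remaining
suffix.

\begin{theorem}[Local Losslessness of UniVer]\label{thm:local}
Greedy sampling with the allocation~\eqref{eq:univer} is locally lossless.
\end{theorem}

\begin{theorem}[General Losslessness]\label{thm:general}
Every two-stage verifier with a locally lossless tree is lossless.
\end{theorem}

\begin{corollary}\label{cor:univer}
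UniVer is lossless.
\end{corollary}

\begin{theorem}[Conditional Optimality]\label{thm:optimal}
Fix a non-leaf node $v$ and its weight $\tilde p_v$, and draw $\C(v)$ by Greedy
sampling. Every allocation satisfying~\eqref{eq:local} obeys
\begin{equation}\label{eq:token}
\E\bigl[p_v(t)\,\one\{t\in\C(v)\}\bigr]\le\min\{\tilde p_v\M_b(t\mid v),\,\pi_v(t)\}
\qquad\text{for all }t\in\Sigma,
\end{equation}
and UniVer attains equality for every $t$. Hence UniVer maximizes the conditional
acceptance rate $\E\bigl[\sum_jp_v(u_j)\bigr]$, and the maximum is
\begin{equation}\label{eq:rate}
\sum_{t\in\Top_v}\tilde p_v\M_b(t\mid v)
+\sum_{t\in\Sigma}\min\{\tilde p_v\M_b(t\mid v),\,q_v(t)\}.
\end{equation}
\end{theorem}

\begin{theorem}[Superiority over Greedy]\label{thm:greedy}
For every tree shape and every string $w$, we have
$\Pr_{\rm UniVer}[A_w]\ge\Pr_{\rm Greedy}[A_w]$, with probabilities taken over both
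drafting and verification. Consequently
\[
\Pr[N_{\rm UniVer}\ge k]\ge\Pr[N_{\rm Greedy}\ge k]\quad\text{for all }k,
\qquad\text{and}\qquad
\E[N_{\rm UniVer}]\ge\E[N_{\rm Greedy}].
\]
\end{theorem}

\paragraph{Remark.}
Theorem~6 of~\cite{univer} is the last of these inequalities.

\section{Comparison with the Original Proofs}

Table~\ref{tab:compare} lists what each argument needs. The main saving is in
Theorems~\ref{thm:general} and~\ref{thm:greedy}, which now share one lemma. Our
proofs of Theorems~\ref{thm:local} and~\ref{thm:optimal} are condensed forms of
known one-step calculations, included to keep the paper self-contained.

\begin{table}[ht]
\centering\small
\caption{Structure of the two analyses.}
\label{tab:compare}
\begin{tabular}{@{}lp{0.46\textwidth}p{0.34\textwidth}@{}}
\toprule
& \textbf{Weng, Hu and Yairi}~\cite{univer} & \textbf{This paper}\\
\midrule
Theorem~\ref{thm:local}
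& Rewrite $Z_v$, then treat top tokens and other tokens separately.
& One calculation for all tokens.\\[3pt]
Theorem~\ref{thm:general}
& Induct on the number of parent nodes. The base has two cases. The step prunes
the tree and compares two runs in three cases.
& Lemma~\ref{lem:subtree} at the root. The lemma uses one run and has no separate
base case.\\[3pt]
Theorem~\ref{thm:optimal}
& Set up a scaled transport problem and bound its diagonal.
& Bound a product by each factor.\\[3pt]
Theorem~\ref{thm:greedy}
& Induct again, with a variable root weight. Split the tree in two, derive a length
recursion for each verifier, and treat two kinds of child.
& Insert~\eqref{eq:token} into Lemma~\ref{lem:subtree} and multiply along a
string.\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

\textbf{Speculative Decoding.}
The calculation behind Theorem~\ref{thm:local} is the correctness proof of
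speculative sampling~\cite{leviathan,chen}. Applying it to a scaled target with an
extra rejection symbol is explained in~\cite[Section~3.3]{traversal}
and~\cite[Appendix~A]{univer}. Revealing random choices only when they are needed
is the classical principle of deferred decisions~\cite{motwani}.

\medskip\noindent
\textbf{Multi-Step Verification.}
For chains, Sun et al.~\cite[Lemma~3]{block} show that the weight of a prefix is
the probability of keeping it. The closest predecessor of our lemma is the analysis
of Traversal Verification~\cite[Section~3.3 and Lemma~A.2]{traversal}. Its authors
observe that each subtree runs a scaled copy of the verifier, and they induct on
the number of descendants. We owe this idea of self-similarity to them. Their
theorem concerns one particular rule, which updates the target, the draft and the
weights after every rejection, and their length guarantee is for chains. Our
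induction hypothesis covers an arbitrary past and an arbitrary continuation, which
lets the step proceed without any formula for the local rule. Layer
Verification~\cite{layer} lifts single-step rules to trees by a different
algorithm, which sweeps the tree layer by layer.

\medskip\noindent
\textbf{Multi-Draft Verification.}
The transport view of verification comes from SpecTr~\cite{spectr}. Greedy sampling
and the rate~\eqref{eq:rate} for $\tilde p_v=1$ are due to Hu et al.~\cite{greedy}.
From~\cite{univer} we take the inequality $\min\{\rho a,b\}\ge\rho\min\{a,b\}$ as
the source of the gain over Greedy. Its Appendix~C also bounds the accepted mass of
a chain by target mass and by draft probability, as~\eqref{eq:token} does for a
token. Writing the acceptance length as a sum over accepted prefixes is standard.
It is used, for example, in~\cite{exit}, which studies verifiers that are exact
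conditionally on the realized tree. UniVer is in general exact only after
averaging over the tree.

\section{Conclusion}

Given the past, a subtree of weight $\tilde p_v$ ends the search with probability
$\tilde p_v$, and when it does, its continuation follows the target. The short
induction that proves this gives losslessness for every locally lossless
allocation. Together with a one-token optimality bound, it also shows that UniVer
improves on Greedy prefix by prefix.

\paragraph{Limitations and Future Work.}
As in~\cite{univer}, optimality here concerns one node with a given weight under
Greedy sampling. We do not close the gap to the global optimum exhibited
in~\cite[Appendix~C]{univer}. Lemma~\ref{lem:subtree} holds for any locally
lossless allocation, so it may also help in comparing other allocations.

\appendix

\section{A Worked Example}

This illustration is not used in the proofs. Take the distributions
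of~\cite[Appendix~A]{univer}: $\M_b=(0.3,0.4,0.3)$ and $q_v=(0,0.75,0.25)$ on
$(a,b,c)$, with $\Top_v=\{a\}$. Let $v$ have weight $0.4$ and two leaf children.
Rule~\eqref{eq:univer} gives, to three decimals,
\begin{center}\small
\begin{tabular}{@{}lcccc@{}}
\toprule
& $p_v(a)$ & $p_v(b)$ & $p_v(c)$ & $p_v(\neg v)$\\
\midrule
$u_2=b$ (probability $0.75$) & 0.131 & 0.213 & 0 & 0.656\\
$u_2=c$ (probability $0.25$) & 0.087 & 0 & 0.480 & 0.433\\
\midrule
Mean & 0.120 & 0.160 & 0.120 & 0.600\\
\bottomrule
\end{tabular}
\end{center}
Given its children, $\Visit(v)$ halts with probability $0.344$ or $0.567$. Before
they are revealed, it halts with probability exactly $\tilde p_v=0.4$. This is why
we reveal the tree on demand. Given that $v$ is accepted, UniVer always accepts a
child here, while Greedy does so with probability $0.3+0.4+0.25=0.95$.

\section{Proofs of the Theorems}\label{sec:proofs}

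\subsection{Local Losslessness of UniVer}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Given $v$ and $\tilde p_v$, the pair $(\C(v),p_v)$ is a function of the fresh draw
$u_m$, which gives the required independence. Since
$q_v(x)h(x)=\min\{P_v(x),q_v(x)\}$, we have
$\E[1-h(u_m)]=1-\sum_x\min\{P_v(x),q_v(x)\}=Z_v$. Taking expectations
in~\eqref{eq:univer} therefore gives
\[
\E[p_v(t)]=\min\{P_v(t),q_v(t)\}+[P_v(t)-q_v(t)]_+=P_v(t)=\tilde p_v\M_b(t\mid v).
\]
This includes the case $Z_v=0$, in which every positive part is zero.
\end{proof}

\subsection{Losslessness of Two-Stage Verification}

\begin{lemma}[Subtree Identity]\label{lem:subtree}
In a locally lossless tree, for every history $H$ at a node $v$, every token $t$
and every string $z$,
\begin{align}
\Pr[A_v(tz)\mid H,\C(v),p_v]&=p_v(t)\,\M_b(z\mid vt),\label{eq:after}\\
\Pr[A_v(z)\mid H]&=\tilde p_v\,\M_b(z\mid v).\label{eq:before}
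\end{align}
\end{lemma}

\begin{proof}
We induct on the height of $v$. Assume~\eqref{eq:before} for every history at a
child of $v$; at a leaf there is nothing to assume.

Condition on $H$, $\C(v)$ and $p_v$. By~\eqref{eq:before} for the empty string, the
call $\Visit(vu_j)$, once made, returns with probability $1-\tilde p_{vu_j}$,
whatever happened before it. By~\eqref{eq:weights},
$R_{j-1}(1-\tilde p_{vu_j})=R_j$. Hence the first $j$ calls all return with
probability $R_j$.

If $t=u_j$, then $A_v(tz)$ means that the first $j-1$ calls return and $A_{vt}(z)$
occurs. If $t\notin\C(v)$, it means that all $m$ calls return, Step~3 selects $t$,
and the completion begins with $z$. The respective probabilities are
\[
R_{j-1}\cdot\tilde p_{vt}\,\M_b(z\mid vt)
\qquad\text{and}\qquad
R_m\cdot\frac{p_v(t)}{R_m}\cdot\M_b(z\mid vt).
\]
Both equal $p_v(t)\M_b(z\mid vt)$, which proves~\eqref{eq:after}.

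Apart from $v$ and $\tilde p_v$, the history $H$ involves only data outside the
subtree of $v$ and randomness independent of the tree. Definition~\ref{def:local},
or our convention if $v$ is a leaf, thus gives
$\E[p_v(t)\mid H]=\tilde p_v\M_b(t\mid v)$. Averaging~\eqref{eq:after}, we get
\[
\Pr[A_v(tz)\mid H]=\tilde p_v\,\M_b(t\mid v)\,\M_b(z\mid vt)
=\tilde p_v\,\M_b(tz\mid v).
\]
This is~\eqref{eq:before} for nonempty strings. Summing over the strings of length
one gives it for the empty string.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:univer}]
Take $v=r$ in~\eqref{eq:before}, so that $\tilde p_r=1$ and $H$ is empty. The
verifier produces an output almost surely, and the completed output begins with
$rz$ with probability $\M_b(z\mid r)$. By Theorem~\ref{thm:local}, this applies to
UniVer.
\end{proof}

\subsection{Conditional Optimality of UniVer}

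\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The factors $p_v(t)$ and $\one\{t\in\C(v)\}$ lie in $[0,1]$, so their product is at
most either one. Their means are $\tilde p_v\M_b(t\mid v)$ and $\pi_v(t)$, which
proves~\eqref{eq:token}. For UniVer, the left side of~\eqref{eq:token} is $P_v(t)$
when $t\in\Top_v$, by Theorem~\ref{thm:local}. Otherwise it is
$q_v(t)h(t)=\min\{P_v(t),q_v(t)\}$. In both cases equality holds. Summing over $t$
gives~\eqref{eq:rate}, because $q_v$ vanishes on $\Top_v$.
\end{proof}

\subsection{Superiority of UniVer over the Greedy Method}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Fix a token $t$ and a string $v$ that can occur as a non-leaf node, and put
$g=\min\{\M_b(t\mid v),\pi_v(t)\}$. Greedy reaches $v$ without looking at $\C(v)$,
and then applies~\eqref{eq:univer} with weight $1$. The equality case
of~\eqref{eq:token} gives
\[
\Pr\nolimits_{\rm Greedy}[A_{vt}]=g\,\Pr\nolimits_{\rm Greedy}[A_v].
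\]
For UniVer, $A_{vt}=A_v(t)\cap\{t\in\C(v)\}$, and $u_m$ has law $q_v$ given any
history $H$ at $v$. Lemma~\ref{lem:subtree} with $z$ empty and the equality case
of~\eqref{eq:token} give
\begin{equation}\label{eq:compare}
\begin{aligned}
\Pr[A_{vt}\mid H]
&\overset{\eqref{eq:after}}{=}\E\bigl[p_v(t)\,\one\{t\in\C(v)\}\bigm|H\bigr]
\overset{\eqref{eq:token}}{=}\min\{\tilde p_v\M_b(t\mid v),\pi_v(t)\}\\
&\;\ge\;g\,\tilde p_v
\overset{\eqref{eq:before}}{=}g\,\Pr[A_v\mid H],
\end{aligned}
\end{equation}
where the inequality uses $\tilde p_v\le1$. The histories at $v$ partition the event
that $\Visit(v)$ is called, and this event contains both $A_v$ and $A_{vt}$.
Therefore
\[
\Pr\nolimits_{\rm UniVer}[A_{vt}]\ge g\,\Pr\nolimits_{\rm UniVer}[A_v].
\]
Both verifiers accept the root with probability $1$, so multiplying along a string
$w$ gives $\Pr_{\rm UniVer}[A_w]\ge\Pr_{\rm Greedy}[A_w]$. (Both sides are zero if
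$w$ cannot occur as a node.) Finally, $\Pr[N\ge k]$ is the sum of $\Pr[A_w]$ over
the strings $w$ of depth $k$, and $\E[N]=\sum_{k\ge1}\Pr[N\ge k]$.
\end{proof}

\paragraph{Remark.}
The only possible slack is the inequality in~\eqref{eq:compare}. It is strict
exactly when $0<\tilde p_v<1$ and $0<\pi_v(t)<\M_b(t\mid v)$. Hence
$\E[N_{\rm UniVer}]>\E[N_{\rm Greedy}]$ if and only if, with positive probability,
UniVer calls $\Visit$ at a non-leaf node $v$ with $0<\tilde p_v<1$ at which some
token $t$ satisfies $0<q_v(t)<\M_b(t\mid v)$.

\end{document}
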